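\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\VS}{VS}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\bf A Short Convergence Proof for Mirror Ascent with Augmented
Lagrangian in Games with Coupled Constraints via Level Crossing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Tampubolon and Boche
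that mirror ascent with augmented Lagrangian converges to the variationally
stable set of a continuous game with affine coupling constraints. The stable
set turns out to be a product whose price factor contains zero. This reduces
the analysis to one scalar inequality, and convergence follows by reading that
inequality at the times when the energy crosses a fixed level. One of the two
original conditions on the augmentation is not needed. For convergence of the
whole sequence we require that the step sizes tend to zero. The original proof
uses this without listing it, and we show by an example that the assertion is
false otherwise.
\end{abstract}

\section{Introduction}
Selfish agents who share a power line or a communication link play a game in
which their actions are tied together by capacity constraints. Online mirror
ascent is a standard model of how such agents learn, but it takes no account
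of shared constraints. Tampubolon and Boche \cite{TB19} therefore add a
coordinator, who announces a price for each constraint and adjusts it by a
damped gradient step. They call the resulting scheme mirror ascent with
augmented Lagrangian (MAAL). Their main result \cite[Theorem~8]{TB19} has two
assertions: a subsequence of the actions and prices approaches the
variationally stable set, and so does the whole sequence.

In this work we give a simpler proof, based on two observations. First, the
zero price can always serve as the reference point. The damping then causes no
error term, and one step of MAAL obeys
$e_{t+1}\le e_t-\gamma_td_t+C\gamma_t^2$, where $e_t$ is an energy,
$d_t\geq0$ is a gap and $\gamma_t$ is the step size. Second, it suffices to
look at the steps in which $e_t$ rises through a level $\epsilon>0$. At these
steps the gap is small while the energy is close to $\epsilon$, and compactness
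shows that this can happen only finitely often.

Our statement, Theorem~\ref{thm:main}, differs from the printed one in two
places. It omits the averaging condition on the augmentation sequence. It also
lists $\gamma_t\to0$ as a hypothesis of the second assertion. This hypothesis
is used in the proof in \cite{TB19}, is automatic for non-increasing step
sizes, and cannot be removed (Remark~\ref{rem:counter}).

\paragraph{Relation to Prior Works}
Mertikopoulos and Zhou \cite{MZ} introduced variational stability and analyzed
mirror ascent in games without coupling constraints; see also \cite{ZMBBG}.
The proof in \cite{TB19} extends their analysis and is the only earlier proof
of the theorem known to us. It derives a cumulative bound for an arbitrary
reference price, extends the reciprocity condition from points to closed sets,
and shows that the iterates return to every neighborhood of the stable set. It
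then traps them by means of two nested neighborhoods, a uniform drift bound on
the region between these, and a case distinction. We need no neighborhoods, no
uniform drift bound, no reciprocity for sets and no cases.

The later paper \cite{TB21} treats noisy feedback by martingale convergence.
It obtains convergence of the iterates for step sizes of order $t^{-q}$ with
$1/2<q\le1$. These are square summable, which the theorem considered here does
not require.

Several of our tools are borrowed. The Fenchel coupling is due to \cite{MS},
and Proposition~\ref{prop:fenchel} is its standard three-point estimate, going
back to \cite{CT} for Bregman distances. Our energy is a variant of the one in
\cite{TB19}. The use of the damping to absorb the squared price comes from
\cite{MJY,TB19}, and the summation which yields a convergent subsequence comes
from \cite{MZ,TB19}. The idea of examining a non-monotone energy only where it
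increases is familiar from Maing\'e \cite{Mainge}. We have not seen the product
structure of Proposition~\ref{prop:structure} elsewhere. All facts that we use
are proved below.

\paragraph{Basic Notations}
We fix any norm $\norm{\cdot}$ on $\R^D$, with dual norm $\norm{\cdot}_*$; in
\cite{TB19} it is the sum of the players' norms. The Euclidean norm is
$\norm{\cdot}_2$, and $[M]=\{1,\dots,M\}$. Inequalities between vectors and
the positive part $[\,\cdot\,]_+$ are taken coordinatewise. For a set $S$, the
notation $z_t\to S$ means that the distance from $z_t$ to $S$ tends to zero.

\section{Model Descriptions}
Each player $i\in[N]$ has an action set $\X_i$ and a payoff $u_i$ defined on
$\X=\prod_i\X_i\subset\R^D$. Put $v_i=\nabla_{x^{(i)}}u_i$ and
$v=(v_1,\dots,v_N)$.

\begin{assum}\label{ass:game}
The sets $\X_i$ are non-empty, compact and convex, each $u_i$ is concave in
$x^{(i)}$, and $v$ is continuous.
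\end{assum}

The feasible profiles form the set $\Q=\{x\in\X:Ax\le b\}$, where
$A\in\R^{M\times D}$ and $b\in\R^M$. A profile in $\Q$ is a Nash equilibrium
if no player gains by a unilateral deviation within $\Q$.

\paragraph{Mirror Map and Fenchel Coupling}
Player $i$ uses a continuous, strongly convex regularizer $\psi_i$ on $\X_i$.
Then $\psi(x)=\sum_i\psi_i(x^{(i)})$ is strongly convex on $\X$, and $K>0$
denotes a modulus of strong convexity of $\psi$ with respect to
$\norm{\cdot}$.

\begin{definition}
For $p\in\X$ and $y\in\R^D$, the mirror map and the Fenchel coupling are
\[
\Phi(y)=\argmax_{x\in\X}\{\inn{x}{y}-\psi(x)\},\qquad
F(p,y)=\psi(p)-\psi(\Phi(y))-\inn{p-\Phi(y)}{y}.
\]
\end{definition}

The map $\Phi$ acts player by player, and $F$ is the total coupling $F^N$ of
\cite{TB19}.

\begin{proposition}\label{prop:fenchel}
Let $p\in\X$, $x=\Phi(y)$ and $x'=\Phi(y')$. Then
\begin{align}
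F(p,y)&\ge\tfrac K2\norm{p-x}^2,\label{eq:lower}\\
F(p,y')-F(p,y)&\le\inn{x'-p}{y'-y}-\tfrac K2\norm{x'-x}^2.\label{eq:three}
\end{align}
\end{proposition}

\begin{proof}
The function $F(\cdot,y)$ is non-negative, $K$-strongly convex and zero at
$x$. Evaluating it at $sp+(1-s)x$ gives
$0\le sF(p,y)-\frac K2s(1-s)\norm{p-x}^2$. Divide by $s$ and let
$s\downarrow0$ to get \eqref{eq:lower}. By the definition of $F$, the left
side of \eqref{eq:three} equals $\inn{x'-p}{y'-y}-F(x',y)$. Now apply
\eqref{eq:lower}.
\end{proof}

\paragraph{Algorithm}
Given step sizes $\gamma_t>0$, an augmentation sequence $(\theta_t)_t$ and
initial values $Y_0,\lambda_0$, MAAL is the recursion
\begin{align*}
X_t&=\Phi(Y_t),\\
Y_{t+1}&=Y_t+\gamma_t\big(v(X_t)-A^T\lambda_t\big),\\
\lambda_{t+1}&=\big[\lambda_t+\gamma_t(AX_t-b-\theta_t\lambda_t)\big]_+.
\end{align*}
The prices are non-negative after one step, so we may assume $\lambda_0\ge0$.

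\section{Variational Description of the Stable Set}
The target of the algorithm is defined as in \cite[Definition~5]{TB19}.

\begin{definition}
A closed set $S\subset\Z$ is variationally stable for a vector field $G$ on
$\Z$, written $S=\VS(\Z,G)$, if for every $\bar z\in S$ and $z\in\Z$ we have
$\inn{\bar z-z}{G(z)}\ge0$, with equality exactly when $z\in S$.
\end{definition}

The relevant field is $\tilde v(x,\lambda)=(v(x)-A^T\lambda,\,Ax-b)$.
Convergence to its stable set presupposes the following.

\begin{assum}\label{ass:stable}
There is a non-empty variationally stable set
$S=\VS(\X\times\R^M_{\ge0},\tilde v)$.
\end{assum}

Written out, this says that for all $(p,\mu)\in S$, $x\in\X$ and
$\lambda\ge0$,
\begin{equation}\label{eq:vs}
\inn{p-x}{v(x)}+\inn{\lambda}{b-Ap}+\inn{\mu}{Ax-b}\ge0,
\end{equation}
with equality exactly when $(x,\lambda)\in S$. No term contains both $x$ and
$\lambda$, and this determines the shape of $S$.

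\begin{proposition}\label{prop:structure}
There are a non-empty compact set $P\subset\X$ and a set $J\subset[M]$ such
that
\[
S=P\times\{\lambda\ge0:\lambda_j=0\text{ for all }j\in J\},
\]
and such that for all $p\in P$ and $x\in\X$:
\begin{enumerate}
\item[(a)] $\inn{p-x}{v(x)}\ge0$, with equality exactly when $x\in P$;
\item[(b)] $(Ap)_j<b_j$ for $j\in J$;
\item[(c)] $(Ap)_j=b_j\le(Ax)_j$ for $j\notin J$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(p,\mu)\in S$. For $x=p$, \eqref{eq:vs} reads
$\inn{\lambda-\mu}{b-Ap}\ge0$ for all $\lambda\ge0$, which forces $Ap\le b$.
Hence equality holds at $\lambda=0$, that is, $(p,0)\in S$. So the compact set
$P:=\{p:(p,0)\in S\}$ is non-empty.

Now use \eqref{eq:vs} with any $p\in P$ and $\mu=0$. The first summand is
non-negative (take $\lambda=0$), and so is the second. The equality clause
therefore gives
\[
S=\{x\in\X:\inn{p-x}{v(x)}=0\}\times\{\lambda\ge0:\inn{\lambda}{b-Ap}=0\}.
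\]
A non-empty product determines its factors. Thus the first factor is $P$, and
$J:=\{j:(Ap)_j<b_j\}$ does not depend on $p$. Only the inequality in (c)
remains. For $j\notin J$, we may take for $\mu$ in \eqref{eq:vs} an
arbitrarily large multiple of the $j$-th unit vector, which forces
$(Ax)_j\ge b_j$.
\end{proof}

\begin{remark}
If $Ax<b$ for some $x\in\X$, as under Slater's condition, then (c) gives
$J=[M]$ and $S=P\times\{0\}$. We do not assume this.
\end{remark}

\section{Bound for One Primal-Dual Step via Fenchel Coupling}
Let $p_t$ minimize the continuous function $F(\cdot,Y_t)$ over $P$. Let
$\nu_t$ be $\lambda_t$ with the coordinates outside $J$ replaced by zero.
Define the energy and the gap by
\[
e_t=F(p_t,Y_t)+\tfrac12\norm{\nu_t}_2^2,\qquad
d_t=\inn{p_t-X_t}{v(X_t)}+\inn{\nu_t}{b-Ap_t}.
\]
All four summands are non-negative. Fix $C_1,C_2,C_3>0$ such that
\[
\norm{v(x)}_*\le C_1,\qquad\norm{A^T\lambda}_*\le C_2\norm{\lambda}_2,\qquad
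\norm{Ax-b}_2\le C_3
\]
for all $x\in\X$ and $\lambda\ge0$. Put $C=C_1^2/K+C_3^2$ and, as in
\cite{TB19}, $\tilde C_2=C_2^2/(2K)$.

\begin{proposition}\label{prop:step}
At every time $t$ for which
\begin{equation}\label{eq:aug}
\gamma_t(2\theta_t^2+\tilde C_2)\le\theta_t/2,
\end{equation}
we have
\begin{equation}\label{eq:step}
e_{t+1}\le e_t-\gamma_td_t+C\gamma_t^2.
\end{equation}
\end{proposition}

\begin{proof}
Write $w=v(X_t)-A^T\nu_t$ and $r=AX_t-b$. By (c),
$\inn{X_{t+1}-p_t}{A^T(\lambda_t-\nu_t)}\ge0$. So the minimality of $p_{t+1}$,
\eqref{eq:three} and Young's inequality give
\begin{align*}
F(p_{t+1},Y_{t+1})-F(p_t,Y_t)
&\le\gamma_t\inn{X_{t+1}-p_t}{w}-\tfrac K2\norm{X_{t+1}-X_t}^2\\
&\le\gamma_t\inn{X_t-p_t}{w}+\tfrac{\gamma_t^2}{2K}\norm{w}_*^2.
\end{align*}
The vector $\nu_{t+1}$ arises from $\nu_t+\gamma_t(r-\theta_t\nu_t)$ by
replacing some coordinates by zero. Hence
\[
\tfrac12\norm{\nu_{t+1}}_2^2-\tfrac12\norm{\nu_t}_2^2
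\le\gamma_t\inn{\nu_t}{r}-\gamma_t\theta_t\norm{\nu_t}_2^2
+\tfrac{\gamma_t^2}2\norm{r-\theta_t\nu_t}_2^2.
\]
Add the two bounds. Since $\inn{X_t-p_t}{w}+\inn{\nu_t}{r}=-d_t$ and
$(\alpha+\beta)^2\le2\alpha^2+2\beta^2$, we get
\[
e_{t+1}-e_t\le-\gamma_td_t+C\gamma_t^2
+\gamma_t\norm{\nu_t}_2^2\big[\gamma_t(\theta_t^2+2\tilde C_2)-\theta_t\big].
\]
The bracket is non-positive by \eqref{eq:aug}.
\end{proof}

\section{Convergence Analysis}
The last hypothesis is the reciprocity condition
\cite[Assumption~4]{TB19}.

\begin{assum}\label{ass:rec}
If $\Phi(y_n)\to x$, then $F(x,y_n)\to0$.
\end{assum}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:game}--\ref{ass:rec} hold, let \eqref{eq:aug} hold
for all $t\ge t_0$, and let
\begin{equation}\label{eq:gamma}
\sum_{t}\gamma_t=\infty,\qquad
\frac{\sum_{t\le T}\gamma_t^2}{\sum_{t\le T}\gamma_t}\to0
\quad(T\to\infty).
\end{equation}
Then the iterates of MAAL have the following properties.
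\begin{enumerate}
\item[1)] $(X_t,\lambda_t)\to S$ along a subsequence.
\item[2)] If $\gamma_t\to0$, then $(X_t,\lambda_t)\to S$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $(p_t,\lambda_t-\nu_t)\in S$, and
$e_t\ge\frac K2\norm{X_t-p_t}^2+\frac12\norm{\nu_t}_2^2$ by \eqref{eq:lower}.
So it suffices to prove $\liminf e_t=0$ for 1) and $e_t\to0$ for 2). Both
rest on one fact:
\begin{equation}\label{eq:key}
\text{if $d_t\to0$ along a subsequence, then $e_t\to0$ along a further
subsequence.}
\end{equation}
Indeed, by compactness we may assume $X_t\to x\in\X$ and $p_t\to p\in P$. Both
summands of $d_t$ tend to zero. The first gives $\inn{p-x}{v(x)}=0$, so
$x\in P$ by (a), and $F(p_t,Y_t)\le F(x,Y_t)\to0$ by
Assumption~\ref{ass:rec}. The second gives $\nu_t\to0$, because
$(b-Ap_t)_j\to(b-Ap)_j>0$ for $j\in J$ by (b).

1) Summing \eqref{eq:step} yields
$\sum_{t=t_0}^T\gamma_td_t\le e_{t_0}+C\sum_{t=t_0}^T\gamma_t^2$. Hence
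$\liminf d_t=0$ by \eqref{eq:gamma}, and $\liminf e_t=0$ by \eqref{eq:key}.

2) Suppose that $\limsup e_t>\epsilon>0$. Since $\liminf e_t=0$, there are
infinitely many $t\ge t_0$ with $e_t\le\epsilon<e_{t+1}$. At these times
\eqref{eq:step} gives $d_t<C\gamma_t$ and $e_t>\epsilon-C\gamma_t^2$. Along
them, therefore, $d_t\to0$ and $e_t\to\epsilon$, contradicting \eqref{eq:key}.
\end{proof}

We also recover the statement about the actions alone
\cite[Corollary~9]{TB19}.

\begin{corollary}\label{cor:actions}
Under the hypotheses of part 2), $X_t\to P$. The set $P$ is the only non-empty
variationally stable set for $(\Q,v)$, and it consists of Nash equilibria.
\end{corollary}

\begin{proof}
The theorem gives $X_t\to P$. By (a)--(c), $P$ lies in $\Q$ and is stable for
$(\Q,v)$. Let $P'$ be another such set, and let $m$ be the midpoint of
$p\in P$ and $p'\in P'$. The non-negative numbers $\inn{p-m}{v(m)}$ and
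$\inn{p'-m}{v(m)}$ add up to zero, so $m\in P\cap P'$. Both sets then equal
$\{x\in\Q:\inn{m-x}{v(x)}=0\}$. Finally, apply (a) at $p+s(x-p)$, divide by
$s$ and let $s\downarrow0$. This gives $\inn{x-p}{v(p)}\le0$ for all $x\in\X$,
so by concavity no player gains by deviating from $p$.
\end{proof}

We close with two remarks on the parameter sequences.

\begin{remark}
The theorem in \cite{TB19} also assumes
\begin{equation}\label{eq:extra}
\frac{\sum_{t\le T}\gamma_t\theta_t}{\sum_{t\le T}\gamma_t}\to0,
\end{equation}
which we have not used. For $\gamma_t=(t+1)^{-q}$ with $0<q\le1$,
Theorem~\ref{thm:main} covers the choice $\theta_t=\delta\gamma_t$ with
$\delta>2\tilde C_2$, and also any constant $\theta_t=\theta>0$.
\end{remark}

\begin{remark}[The hypothesis $\gamma_t\to0$ cannot be removed]
\label{rem:counter}
For non-increasing step sizes, which are the convention in \cite{MZ},
\eqref{eq:gamma} implies $\gamma_t\to0$. The proof in \cite{TB19} takes
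$\gamma_t$ to be eventually small in both of its cases. In the following
example all hypotheses printed there hold, including Slater's condition, and
yet the iterates do not converge to $S$.

Take one player with $\X=[-1,1]$, $u(x)=-\frac23|x|^{3/2}$, $\psi(x)=x^2/2$ and
the constraint $x\le\frac12$. Then $K=C_2=1$ and $\tilde C_2=\frac12$. For
$(p,\mu)=(0,0)$ the left side of \eqref{eq:vs} is $|x|^{3/2}+\lambda/2$, so
$S=\{(0,0)\}$. If $\Phi(y)$ is close enough to a given $x$, then it lies in
$(-1,1)$ or equals $x$. In both cases $F(x,y)=(x-\Phi(y))^2/2$, so
Assumption~\ref{ass:rec} holds.

Let $(n_t)_{t\ge0}$ run through the blocks $(1,2,\dots,k,\dots,2,1)$ for
$k=1,2,\dots$, and put
\[
a_t=\frac1{20n_t},\qquad\gamma_t=a_t+\frac{a_{t+1}^2}{a_t},\qquad
\theta_t=2\gamma_t.
\]
Since $a_{t+1}\le2a_t$, we have $a_t\le\gamma_t\le5a_t\le\frac14$, which gives
\eqref{eq:aug}. The $k$-th block adds at most $1$ to $\sum\gamma_t^2$ and at
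least $(\log k)/20$ to $\sum\gamma_t$. This gives \eqref{eq:gamma} and
\eqref{eq:extra}. Start from $Y_0=a_0^2$ and $\lambda_0=0$. As
$v(x)=-\operatorname{sgn}(x)\sqrt{|x|}$, induction shows that $\lambda_t=0$
and $X_t=Y_t=(-1)^ta_t^2$ for all $t$. Hence $|X_t|=1/400$ infinitely often.
\end{remark}

\section{Discussions and Outlooks}
The convergence of MAAL follows from the shape of the stable set, the one-step
bound \eqref{eq:step} and a level-crossing argument. The proof needs neither
Slater's condition nor a bound on the prices.

Proposition~\ref{prop:structure} also shows how strong the stability
hypothesis of \cite{TB19} is. By the proof of Corollary~\ref{cor:actions}, the
points of $P$ remain equilibria when the coupling constraints are deleted.
Games whose equilibria need a positive price thus lie outside the theorem,
whichever proof one uses. A natural next step is to apply the level-crossing
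argument under a weaker hypothesis that admits such games.

\end{document}
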